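\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\title{Perception Equilibria from Nash's Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradwohl and Smorodinsky showed that a perception game with one or two players, finitely many types and actions, and utilities continuous in the perception has an equilibrium. We prove this in a few lines by applying Brouwer's theorem once, to an explicit map that updates strategies and beliefs by the same formula. In the resulting equilibrium a player's perception does not depend on his own type. We also derive their two pooling theorems from a single criterion.
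\end{abstract}

\section{Introduction}

A person who values privacy cares about what his actions reveal. \citet{GS}, henceforth GS, model this with \emph{perception games}, in which an observer's posterior belief is an argument of the utility function. The basic theorem about these games is that, with finitely many types and actions and continuous utilities, an equilibrium exists. The obstacle to proving it can be seen in the setting of their opening example.

\begin{example}\label{ex:alice}
Alice's political view is $\ell$ or $r$, with equal probability, and she reads one of two blogs, $L$ or $R$. Start from the strategy in which both types read $R$. If type $\ell$ alone switches to $L$ with probability $\varepsilon>0$, an observer who sees $L$ is sure that her type is $\ell$. If type $r$ alone does so, the observer is sure that it is $r$. The two strategies have the same limit as $\varepsilon\to0$, so no rule for assigning posteriors is both Bayesian and continuous in the strategy.
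\end{example}

The usual responses are to work with set-valued maps, or to perturb the game and pass to a limit. Neither is needed. Let the observer hold a provisional belief for each action, and let her move it toward the Bayesian posterior \emph{with a weight equal to the probability of that action}. The weight cancels the denominator in Bayes' rule, so the update is continuous. In Example~\ref{ex:alice} the probabilities she attaches to the two types after $L$ move by at most $\varepsilon/2$. Yet a belief that does not move is still Bayesian whenever the action has positive probability.

\paragraph{Our contribution}
This update has the same form as the one that \citet{Nash} uses for strategies: add a nonnegative vector and renormalize. One formula therefore handles both halves of the equilibrium condition, and one application of Brouwer's theorem proves existence. We obtain Propositions~1 and~2 of GS under their hypotheses, which allow types of probability zero and, with two players, beliefs that come from no common prior. The conclusion is slightly stronger than theirs, since all types of a player share one perception, even off the equilibrium path.

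The main economic results of GS are their Theorems~2 and~3, which characterize full pooling for anonymity-seeking and for identification-averse decision makers. We prove these too. There the underlying idea is theirs, and the saving comes from carrying it out once for both theorems.

\paragraph{Related literature}
We know of three earlier routes to existence. The proof of GS (their Appendix~C) selects, for each strategy profile, a consistent perception that equalizes the payoffs of all actions that could be optimal. This rests on an intersection argument for intervals. Two more claims and a lemma show that the resulting best-reply correspondence is convex-valued and upper hemicontinuous, and Kakutani's theorem is then applied.

The second route is by trembles, as in \citet{Selten} and \citet{KW}, and as used for belief-dependent utilities by \citet{BD}. One finds an equilibrium in each of a sequence of perturbed games, extracts a convergent subsequence of strategies and beliefs, and verifies the equilibrium conditions in the limit.

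The third route applies Kakutani's theorem to strategies and beliefs jointly. \citet[Lemma~J.4]{GT} do this for disclosure games, and \citet{CD} do it for extensive-form games. It adapts readily to perception games, and it is the shortest earlier route that we know and the closest to ours. One must define a correspondence and check that it has nonempty convex values and a closed graph. One must also have Kakutani's theorem, whose usual derivation from Brouwer's contains another approximation and another limit.

Our proof shares with the third route the use of beliefs as separate variables. It involves no correspondence, selection, perturbation or limit, and the continuity of its map can be read off the formula. The normalization in Lemma~\ref{lem:nash} and the argument for optimality are due to \citet{Nash}. Replacing best replies by damped steps, so that Brouwer's theorem suffices, is also the theme of \citet{Gea}. What we add is the observation that Nash's normalization, applied to the joint probabilities of types and actions, has Bayes' rule as its fixed-point equation. We have not seen this used elsewhere.

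\paragraph{Organization}
Section~\ref{sec:model} recalls the single-player model and proves existence. Section~\ref{sec:privacy} treats pooling, and Section~\ref{sec:conclusion} contains some remarks. Appendix~\ref{sec:two} proves existence for two players, and Appendix~\ref{sec:converse} shows that existence in turn implies Brouwer's theorem for cubes.

\section{Perception Games}\label{sec:model}

For a nonempty finite set $S$, let $\Delta(S)$ be the simplex of probability vectors on $S$. We write $|y|$ for the sum of the entries of a nonnegative vector $y$, and $c^+=\max\{c,0\}$.

The definitions that follow are those of GS. A \emph{perception game} $(T,A,\beta,u)$ involves a decision maker (DM) and a passive observer, Big Brother (BB). The DM has a nonempty finite set of types $T$ and a nonempty finite set of actions $A$. BB has the prior $\beta\in\Delta(T)$. The DM's utility is $u:T\times A\times\Delta(T)\to\R$, whose last argument is the belief he attributes to BB.

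A \emph{strategy} $\sigma$ gives each type $t$ a mixed action $\sigma_t\in\Delta(A)$. A \emph{perception} $\tau$ gives each type a function $\tau_t:A\to\Delta(T)$. Type $t$ then earns
\[
U(t,\sigma_t,\tau_t)=\sum_{a\in A}\sigma_t(a)\,u(t,a,\tau_t(a)).
\]

\subsection{Equilibrium and its existence}

Given $\sigma$, define for each action $a$ the vector $h_a\in\R_+^T$ of joint probabilities
\begin{equation}\label{eq:h}
h_a(t)=\beta(t)\,\sigma_t(a).
\end{equation}
Thus $|h_a|$ is the probability of $a$, and when it is positive $h_a/|h_a|$ is BB's posterior.

\begin{definition}
The pair $(\sigma,\tau)$ is \emph{consistent} if $\tau_t(a)=h_a/|h_a|$ for every $t$ and every $a$ with $|h_a|>0$. It is a \emph{perception equilibrium} if, in addition, each $\sigma_t$ maximizes $U(t,\cdot,\tau_t)$ over $\Delta(A)$.
\end{definition}

\begin{assumption}\label{as:cont}
For all $t$ and $a$, the function $u(t,a,\cdot)$ is continuous.
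\end{assumption}

\begin{theorem}\label{thm:one}
Every perception game satisfying Assumption~\ref{as:cont} has a perception equilibrium in which all types hold the same perception.
\end{theorem}

The only result we quote is the theorem of \citet{Brouwer}: \emph{a continuous map from a nonempty compact convex subset of $\R^n$ to itself has a fixed point.} We use it as Nash did.

\begin{lemma}\label{lem:nash}
Let $X=\prod_k\Delta(S_k)$ be a finite product of simplices, and for each $k$ let $y_k:X\to\R_+^{S_k}$ be continuous. Then some $x\in X$ satisfies $y_k(x)=|y_k(x)|\,x_k$ for all $k$.
\end{lemma}

\begin{proof}
The formula
\[
F_k(x)=\frac{x_k+y_k(x)}{1+|y_k(x)|}
\]
defines a continuous map $F:X\to X$. Take a fixed point and clear the denominators.
\end{proof}

To prove the theorem, we add to each mixed action its vector of gains from deviating, and to each belief its vector of joint probabilities.

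\begin{proof}[Proof of Theorem~\ref{thm:one}]
Apply Lemma~\ref{lem:nash} to the set of pairs $(\sigma,\mu)\in\Delta(A)^T\times\Delta(T)^A$. To the coordinate $\mu(a)$ attach the vector $h_a$ of \eqref{eq:h}, and to the coordinate $\sigma_t$ attach the vector $g_t$ given by
\[
g_t(a)=\bigl(u(t,a,\mu(a))-U(t,\sigma_t,\mu)\bigr)^+ .
\]
These vectors are nonnegative and continuous in $(\sigma,\mu)$, so some pair satisfies
\begin{equation}\label{eq:fixed}
h_a=|h_a|\,\mu(a)\quad\text{for all }a,
\qquad
g_t=|g_t|\,\sigma_t\quad\text{for all }t.
\end{equation}
Put $\tau_t=\mu$ for every $t$. The first equation gives consistency.

For optimality, fix $t$ and let $a$ minimize $u(t,a,\mu(a))$ over the support of $\sigma_t$. A minimum is at most an average, so $g_t(a)=0$. Since $\sigma_t(a)>0$, the second equation gives $|g_t|=0$. Hence no action, and so no mixed action, earns type $t$ more than $\sigma_t$ does.
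\end{proof}

\section{Privacy and Pooling}\label{sec:privacy}

GS propose two notions of privacy concern and pair each with a set of actions. Let $\chi(t)$ be the point mass on $t$. This section does not require Assumption~\ref{as:cont}.

\begin{definition}
The DM is \emph{anonymity-seeking} if $\beta$ maximizes $u(t,a,\cdot)$ for all $t$ and $a$. He is \emph{identification-averse} if $\chi(t)$ minimizes $u(t,a,\cdot)$ for all $t$ and $a$.
\end{definition}

\begin{definition}
For a type $t$, let
\begin{align*}
L(t)&=\{a\in A:\ \forall b\in A\ \ \exists\,\mu,\nu\in\Delta(T)\quad u(t,a,\mu)\ge u(t,b,\nu)\},\\
M(t)&=\{a\in A:\ \forall b\in A\quad u(t,a,\beta)\ge u(t,b,\chi(t))\}.
\end{align*}
\end{definition}

An equilibrium is \emph{fully pooling} if all types take one and the same pure action.

\begin{theorem}\label{thm:pool}
If the DM is anonymity-seeking, a fully pooling equilibrium exists exactly when $\bigcap_t L(t)\ne\emptyset$. If he is identification-averse, one exists exactly when $\bigcap_t M(t)\ne\emptyset$.
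\end{theorem}

Both conditions say that some action has the property that every deviation from it is deterred by some belief.

\begin{proof}
When all types play $a$, consistency requires $\tau_t(a)=\beta$ and leaves each $\tau_t(b)$ with $b\ne a$ free, separately for each $t$ and $b$. So pooling on $a$ is part of an equilibrium if and only if
\begin{equation}\label{eq:pool}
\forall t\in T\ \ \forall b\in A\ \ \exists\,\nu\in\Delta(T)\qquad u(t,a,\beta)\ge u(t,b,\nu),
\end{equation}
where the case $b=a$ holds trivially with $\nu=\beta$. If $\beta$ maximizes $u(t,a,\cdot)$, we may take $\mu=\beta$ in the definition of $L(t)$, and so \eqref{eq:pool} is equivalent to $a\in\bigcap_tL(t)$. If $\chi(t)$ minimizes $u(t,b,\cdot)$, we may take $\nu=\chi(t)$ in \eqref{eq:pool}, which is then equivalent to $a\in\bigcap_tM(t)$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

\subsection{One observer suffices}

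Because their perceptions may vary with the type, GS (their Appendix~B) represent a perception game as a signaling game with one receiver for each type. For existence, a single receiver is enough. Let her report a distribution over $T$, be paid by a proper scoring rule, and let her report be the last argument of $u$. If $(\sigma,\mu)$ is the pair from Theorem~\ref{thm:one}, let her believe and report $\mu(a)$ after action $a$. Her beliefs are Bayesian on the path, her reports are optimal, and $\sigma$ is a best reply to them, so this is a perfect Bayesian equilibrium.

\subsection{Scope of the argument}

Every equilibrium with a common perception satisfies \eqref{eq:fixed}, so these equilibria are exactly the fixed points of our map. We do not claim that iterating the map converges, or that its fixed points satisfy any refinement of off-path beliefs.

One may ask whether Brouwer's theorem could be removed as well. Appendix~\ref{sec:converse} shows that any proof of existence, even for one player with two actions, becomes a proof of Brouwer's theorem for cubes after a few more lines. In this sense the one tool that remains cannot be weakened.

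\appendix
\bigskip
\begin{center}{\Large\bf Appendix}\end{center}

\section{Existence with Two Players}\label{sec:two}

Throughout, $i\in\{1,2\}$ and $j$ is the other player. In a \emph{two-player perception game}, player $i$ has nonempty finite sets $T_i$ and $A_i$ of types and actions, a belief $\beta_i:T_i\to\Delta(T_j)$, and a utility function
\[
u_i:T_i\times T_j\times A_i\times A_j\times\Delta(T_i)\to\R .
\]
His strategy is a function $\sigma_i:T_i\to\Delta(A_i)$, and his perception is a function $\tau_i:T_i\times T_j\times A_i\to\Delta(T_i)$. For $t\in T_i$ and $a\in A_i$, the payoff of type $t$ from action $a$ is
\[
V_{i,t}(a)=\sum_{s\in T_j}\sum_{b\in A_j}\beta_i(t)(s)\,\sigma_j(s)(b)\,u_i\bigl(t,s,a,b,\tau_i(t,s,a)\bigr),
\]
and the probability that type $s\in T_j$ assigns to the pair $(t,a)$ is
\[
h_{i,s,a}(t)=\beta_j(s)(t)\,\sigma_i(t)(a).
\]
Note that $|h_{i,s,a}|>0$ exactly when some type in the support of $\beta_j(s)$ plays $a$ with positive probability.

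\begin{definition}
The tuple $(\sigma_i,\tau_i)_{i=1,2}$ is a \emph{perception equilibrium} if, for each $i$ and each $t\in T_i$,
\begin{itemize}
\item[(i)] $\tau_i(t,s,a)=h_{i,s,a}/|h_{i,s,a}|$ for all $s,a$ with $|h_{i,s,a}|>0$, and
\item[(ii)] $\sigma_i(t)$ maximizes $\sum_a p(a)V_{i,t}(a)$ over $p\in\Delta(A_i)$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:two}
Every two-player perception game in which each $u_i$ is continuous in its last argument has a perception equilibrium in which $\tau_i(t,s,a)$ does not depend on $t$.
\end{theorem}

The proof is that of Theorem~\ref{thm:one} with more indices.

\begin{proof}
Take the product of simplices whose coordinates are $\sigma_i(t)\in\Delta(A_i)$ and $\mu_i(s,a)\in\Delta(T_i)$, for $i\in\{1,2\}$, $t\in T_i$, $s\in T_j$ and $a\in A_i$. Put $\tau_i(t,s,a)=\mu_i(s,a)$. Attach $h_{i,s,a}$ to $\mu_i(s,a)$, and attach to $\sigma_i(t)$ the vector
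\[
g_{i,t}(a)=\Bigl(V_{i,t}(a)-\sum_{c\in A_i}\sigma_i(t)(c)\,V_{i,t}(c)\Bigr)^+ .
\]
These vectors are nonnegative and continuous, so Lemma~\ref{lem:nash} gives a point at which, for all indices,
\[
h_{i,s,a}=|h_{i,s,a}|\,\mu_i(s,a),
\qquad
g_{i,t}=|g_{i,t}|\,\sigma_i(t).
\]
The first equation gives (i). An action $a$ that minimizes $V_{i,t}$ over the support of $\sigma_i(t)$ has $g_{i,t}(a)=0$ and $\sigma_i(t)(a)>0$. The second equation then gives $|g_{i,t}|=0$, which is (ii).
\end{proof}

\section{Existence Implies Brouwer's Theorem for Cubes}\label{sec:converse}

The following converse is not used above. It is in the spirit of the one that \citet{Uzawa} proved for competitive equilibrium.

\begin{proposition}
Let $f:[0,1]^n\to[0,1]^n$ be continuous. There is a perception game with $T=\{0,1,\dots,n\}$ and $A=\{Y,N\}$, satisfying Assumption~\ref{as:cont}, in every equilibrium of which $z=(\sigma_1(Y),\dots,\sigma_n(Y))$ is a fixed point of $f$.
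\end{proposition}

\begin{proof}
Let $\beta$ be uniform, and define the continuous map $x:\Delta(T)\to[0,1]^n$ by $x_t(\mu)=\mu(t)/\max_{s\in T}\mu(s)$. Let action $N$ always pay $0$, and set
\[
u(0,Y,\mu)=1,\qquad u(t,Y,\mu)=f_t(x(\mu))-x_t(\mu)\quad(1\le t\le n).
\]
In equilibrium type $0$ plays $Y$. By consistency, every type's perception $\mu$ after $Y$ is proportional to $(1,z_1,\dots,z_n)$, and so $x(\mu)=z$. If $f_t(z)>z_t$, then type $t$ strictly prefers $Y$, so $z_t=1$ and $f_t(z)>1$. If $f_t(z)<z_t$, then he strictly prefers $N$, so $z_t=0$ and $f_t(z)<0$. Both are impossible, and hence $f(z)=z$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Battigalli and Dufwenberg(2009)]{BD}
Battigalli, P. and M. Dufwenberg (2009). Dynamic psychological games. \emph{Journal of Economic Theory} 144, 1--35.

\bibitem[Brouwer(1911)]{Brouwer}
Brouwer, L. E. J. (1911). \"Uber Abbildung von Mannigfaltigkeiten. \emph{Mathematische Annalen} 71, 97--115.

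\bibitem[Cao and Dang(2025)]{CD}
Cao, Y. and C. Dang (2025). A characterization of Nash equilibrium in behavioral strategies through local sequential rationality. arXiv:2504.00529.

\bibitem[Geanakoplos(2003)]{Gea}
Geanakoplos, J. (2003). Nash and Walras equilibrium via Brouwer. \emph{Economic Theory} 21, 585--603.

\bibitem[Gieczewski and Titova(2026)]{GT}
Gieczewski, G. and M. Titova (2026). Coalition-proof disclosure. arXiv:2610.15087.

\bibitem[Gradwohl and Smorodinsky(2017)]{GS}
Gradwohl, R. and R. Smorodinsky (2017). Perception games and privacy. \emph{Games and Economic Behavior} 104, 293--308. Numbering follows arXiv:1409.1487.

\bibitem[Kreps and Wilson(1982)]{KW}
Kreps, D. M. and R. Wilson (1982). Sequential equilibria. \emph{Econometrica} 50, 863--894.

\bibitem[Nash(1951)]{Nash}
Nash, J. (1951). Non-cooperative games. \emph{Annals of Mathematics} 54, 286--295.

\bibitem[Selten(1975)]{Selten}
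Selten, R. (1975). Reexamination of the perfectness concept for equilibrium points in extensive games. \emph{International Journal of Game Theory} 4, 25--55.

\bibitem[Uzawa(1962)]{Uzawa}
Uzawa, H. (1962). Walras' existence theorem and Brouwer's fixed-point theorem. \emph{Economic Studies Quarterly} 13, 59--62.

\end{thebibliography}

\end{document}
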